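# Instance optimality of a stabilized adaptive finite element method for a PDE-constrained optimization problem in fluid dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze the adaptive algorithm that Allendes, Otárola and Rankin used for box-constrained optimal control of the generalized Oseen equations in two and three dimensions. It combines stabilized $\mathbb P_1/\mathbb P_0$ elements with piecewise constant controls, and it marks every element whose squared indicator is at least the mean. We prove that it is instance optimal when meshes are refined by newest vertex bisection from a compatibly labeled initial mesh. Up to a constant factor, each of its meshes admits as small a total error (error plus oscillation) as any bisection mesh with a fixed fraction of its elements. The computed solution attains this accuracy in all but a bounded number of steps. The initial mesh need not be fine, and the discrete solutions need not be unique. The constants depend on the coefficients, including the viscosity, on the control bounds and on a bound for the data.

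## 1. Introduction

This work concerns the number of elements that an adaptive method needs in order to solve a flow control problem to a prescribed accuracy. Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded connected polytope with Lipschitz boundary. Given $f,y_\Omega\in L^2(\Omega)^d$ and $\vartheta>0$, the problem is to minimize

$$\tfrac12\|y-y_\Omega\|_{L^2(\Omega)}^2+\tfrac\vartheta2\|u\|_{L^2(\Omega)}^2 \tag{1.1}$$

subject to the generalized Oseen equations

$$-\varepsilon\Delta y+(\mathbf c\cdot\nabla)y+\kappa y+\nabla p=f+u,\quad \nabla\cdot y=0\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega, \tag{1.2}$$

and the componentwise bounds $\mathbf a\le u\le\mathbf b$. Here $\varepsilon>0$, $\kappa\ge0$, the field $\mathbf c\in W^{1,\infty}(\Omega)^d$ is solenoidal, and $\mathbf a<\mathbf b$ are constant vectors.

Allendes, Otárola and Rankin [1] derived reliable and locally efficient error estimators for stabilized discretizations of this problem. In their experiments an element is refined when its squared indicator is at least the mean of all the squared indicators. They observed optimal rates in the presence of layers and reentrant corners, but did not analyze the convergence of the loop.

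Four features place this algorithm outside the optimality theory of adaptive finite element methods:

- The marked set is not required to carry a fixed fraction of the estimator, or to be small.
- The bilinear forms are nonsymmetric, indefinite and mesh dependent.
- The state and adjoint equations are stabilized independently, so the discrete system need not come from a minimization problem. Its solution is not known to be unique.
- The control indicator has no mesh-size weight, and a bisection need not reduce it by a fixed factor.

We prove that the algorithm, with newest vertex bisection, is nevertheless *instance optimal*. Let $\sigma(T)$ be the least error plus oscillation available on a mesh $T$. Theorem 4.1 states that the adaptive meshes $T_\ell$ satisfy

$$\sigma(T_\ell)\le C\,\sigma(T_*)\quad\text{for every bisection mesh $T_*$ with }\ C\,\#T_*\le\#T_\ell .$$

Moreover, the estimator and the actual error are bounded by a multiple of $\sigma(T_\ell)$ in all but a bounded number of steps. Every algebraic rate that these meshes allow is therefore attained, and no approximation class has to be assumed. With the fully computable estimator of [1], the stopping test delivers a guaranteed accuracy on a mesh of quasi-minimal size.

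The result is for the lowest-order scheme of [1] with exact solves. It bounds the size of each mesh and not the accumulated work. Its constants are not uniform as $\varepsilon$ or $\vartheta$ tends to zero.

The proof uses neither an energy nor quasi-orthogonality. We show that the stabilized Stokes problem is stable in an $\ell^r$ norm of Haar coefficients for some $r<2$. This limits the number of elements that pollution can push above the mean. We then obtain error reduction by averaging discrete solutions from different steps, whose residuals are almost orthogonal.

Section 2 contains notation and some multilevel inequalities. Section 3 recalls the optimality system. Section 4 presents the algorithm and the main theorem, and compares it with earlier work. Section 5 contains the proof. Section 6 applies the theorem to the estimators of [1].

## 2. Preliminaries

### 2.1. Notation

We write $\|\cdot\|_D$ and $(\cdot,\cdot)_D$ for the norm and inner product of $L^2(D)$, and omit $D$ when $D=\Omega$.

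Let $T_0$ be a conforming simplicial mesh whose labeling for newest vertex bisection satisfies the matching condition of [29]. Let $\mathbb T$ be the set of its conforming refinements and $\mathfrak F$ the set of all simplices generated by bisection. For $K\in T\in\mathbb T$, let:

- $h_K=|K|^{1/d}$, and $h_T$ be the corresponding piecewise constant function;
- $\mathcal N(K)$ be the set of elements of $T$ that touch $K$, and $\omega_K$ their union;
- $P_T$ be the $L^2$ projection onto piecewise constants.

For numbers $(x_K)_{K\in T}$ and $A\subset T$, we put $x(A)=(\sum_{K\in A}x_K^2)^{1/2}$. We use the following facts [2, 29].

**(M1)** The family $\mathfrak F$ is shape regular. Touching elements of a mesh have comparable sizes, and $\omega_K$ is connected through faces.

**(M2)** The uniform refinements $\mathcal U_i$, made of all simplices of generation $i$, belong to $\mathbb T$. So do the overlay $T\vee T'$ and the finest common coarsening $T\wedge T'$ of two meshes, since neither has hanging vertices. Both consist of elements of $T\cup T'$.

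**(M3)** If $T_{\ell+1}$ is the coarsest conforming refinement of $T_\ell$ in which all elements of $M_\ell\subset T_\ell$ are bisected, then
$$n_\ell:=\#T_0+\sum_{j<\ell}\#M_j\le\#T_\ell\lesssim n_\ell .$$

Constants hidden in $\lesssim$ may depend on $\Omega$, $T_0$, $\varepsilon$, $\kappa$, $\mathbf c$, $\vartheta$, $\mathbf a$, $\mathbf b$, the constants in (4.2) and Assumption 1 below, and an upper bound for $\|f\|+\|y_\Omega\|$. They depend on nothing else.

Let $X=H_0^1(\Omega)^d\times L_0^2(\Omega)$. For $W=(v,q)\in X$, set $G(W)=(\nabla v,q)$ and $\|W\|=\|G(W)\|$. Let $X(T)\subset X$ consist of the pairs with $v$ piecewise affine and $q$ piecewise constant. For such a pair, define the jump indicator

$$J_K(W)=h_K^{1/2}\,\big\|[G(W)]\big\|_{\partial K\cap\Omega}.$$

For each interior vertex $x$, choose an element containing $x$. Let $I_Tv(x)$ be the value at $x$ of the $L^2$ projection of $v$ onto the affine functions on that element. Set $I_Tv=0$ at boundary vertices and $I_TW=(I_Tv,P_Tq)$. This defines a projection onto $X(T)$, and [12, 30]

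$$h_K^{-1}\|v-I_Tv\|_K+\|G(W-I_TW)\|_K\lesssim\inf_{\xi\text{ constant}}\|G(W)-\xi\|_{\omega_K}. \tag{2.1}$$

### 2.2. Inequalities

Put $r_0=2d/(d+2)$. The Hölder and Sobolev–Poincaré inequalities give

$$\|\phi\|_{L^{r_0}(K)}\le h_K\|\phi\|_K,\qquad h_K\|\phi\|_{L^1(K)}\le|K|^{1/2}\|\phi\|_{L^{r_0}(K)},\qquad \inf_\xi\|\phi-\xi\|_{\omega_K}\lesssim\|\nabla\phi\|_{L^{r_0}(\omega_K)}. \tag{2.2}$$

The *Haar basis* consists of the functions $|K|^{-1/2}1_K$ for $K\in T_0$, and $|K|^{-1/2}(1_{K'}-1_{K''})$ for $K\in\mathfrak F$ with children $K',K''$. It is an orthonormal basis of $L^2(\Omega)$, and $P_T$ truncates the expansion. Let $\|F\|_{(r)}$ denote the $\ell^r$ norm of the Haar coefficients of all components of $F$.

An *atom attached to* $K\in\mathfrak F$ is a function $\mathfrak a$ on $\mathbb R^d$, supported in a ball of radius $C_0h_K$ centered in $K$, such that

$$\int\mathfrak a=0,\qquad|\mathfrak a|\le C_0h_K^{-d/2},\qquad|D\mathfrak a|(\mathbb R^d)\le C_0h_K^{d/2-1}.$$

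Here $|D\mathfrak a|$ is the total variation measure. A family of atoms is *admissible* if at most $C_0$ of them are attached to each $K$. In every application, $C_0\lesssim1$. Part (a) below is a classical almost-diagonal estimate; compare [14].

**Lemma 2.1 (Haar norms).** *Let $3/2\le r\le3$.*

(a) *For an admissible family, $\|\sum_\lambda c_\lambda\mathfrak a_\lambda\|_{(r)}\lesssim\|c\|_{\ell^r}$ and $\|((F,\mathfrak a_\lambda))_\lambda\|_{\ell^r}\lesssim\|F\|_{(r)}$.*

(b) *If $r\le2$, then $\|P_TF\|_{(r)}\lesssim\|(\|F\|_K)_{K\in T}\|_{\ell^r}$ and $\|F\|_{(r)}\lesssim\|F\|_{H^1(\Omega)}$.*

*Proof.* (a) We bound the matrix of inner products between atoms and Haar functions, the latter extended by zero. Split it into blocks according to the dyadic sizes of the two functions. In a given block, let $\phi$ be the function of larger size $h$. Let $\phi'$ be the one of smaller size $h'$, supported in a ball $B'$.

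We have $|\int\phi\phi'|\lesssim(h'/h)^{d/2}$, and each $\phi'$ meets boundedly many $\phi$. Sums over $\phi$ are thus $\lesssim(h'/h)^{d/2}$.

Since $\phi'$ has mean zero, the Poincaré inequality gives $|\int\phi\phi'|\lesssim h'^{\,1-d/2}|D\phi|(B')$. Sums over $\phi'$ are thus $\lesssim(h'/h)^{1-d/2}$. The only $\phi'$ without mean zero are the indicators of elements of $T_0$. For them $h\simeq h'$, and the bound is trivial.

By the Schur test, the block and its transpose have norm $\lesssim(h'/h)^{d/2-2(d-1)/3}\le(h'/h)^{1/6}$ on $\ell^r$. Young's inequality for convolutions sums the blocks.

(b) The Haar coefficients of $|K|^{-1/2}1_K$ decay geometrically along the ancestors of $K$. This gives the first bound for the exponent $1$. Parseval's identity gives it for the exponent $2$, and we interpolate. For the second bound, the coefficient at $K$ is $\lesssim h_K\|\nabla F\|_K$. Generation $i$ therefore contributes $\lesssim2^{i(1/r-1/2-1/d)}\|\nabla F\|$, which is summable. $\square$

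If $K,K'\in T$ share a face, then $h_K^{d/2}(1_K/|K|-1_{K'}/|K'|)$ is an atom. We call it a *jump atom*. By Lemma 2.1(a),

$$\|J(W)\|_{\ell^r}\lesssim\|G(W)\|_{(r)}\qquad\text{for }W\in X(T),\ 3/2\le r\le3. \tag{2.3}$$

**Lemma 2.2 (local functionals).** *Let $\gamma$ be a face of $K\in\mathfrak F$, and let $B\supset K$ be a ball of radius $\lesssim h_K$. Let $\lambda(v)=\int_B\mu v+c\int_\gamma v$, with $|\mu|\lesssim h_K^{-1-d/2}$ and $|c|\lesssim h_K^{-d/2}$. Suppose that $\lambda$ vanishes on affine functions or that $B$ meets $\partial\Omega$. Then $\lambda(v)=(\mathfrak a,\nabla v)$ for $v\in H_0^1(\Omega)$, extended by zero, where the components of $\mathfrak a$ are atoms attached to $K$.*

*Proof.* If $B$ meets $\partial\Omega$, then $2B\setminus\Omega$ contains a ball of radius $\gtrsim h_K$. Adding to $\mu$ a suitable polynomial on that ball makes $\lambda$ vanish on affine functions and does not change it on $H_0^1(\Omega)$.

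Let $\psi$ be the Raviart–Thomas field on $K$ with normal component $1$ on $\gamma$ and $0$ on the other faces. Then
$$\lambda(v)=\int\tilde\mu v+\int_Kc\,\psi\cdot\nabla v,\qquad\tilde\mu=\mu+c\,1_K\nabla\cdot\psi,$$
and $\int\tilde\mu=\lambda(1)=0$. Bogovskii's operator gives $\mathfrak a_0\in W_0^{1,4}(2B)^d$ with $-\nabla\cdot\mathfrak a_0=\tilde\mu$. By scaling and Sobolev embedding, $\mathfrak a=\mathfrak a_0+c\,1_K\psi$ satisfies the size bounds. Finally, $\int\mathfrak a_i=\lambda(x_i)=0$. $\square$

**Lemma 2.3 (discrete gradients).** *For every $T\in\mathbb T$ there is a linear projection $\mathcal Q$ from the piecewise constant fields on $T$ onto $G(X(T))$ such that $\|\mathcal QF\|_{(r)}\lesssim\|F\|_{(r)}$ for $3/2\le r\le3$.*

*Proof.* For the pressure we subtract the mean. For a velocity component $v$, which is piecewise affine on $T$, we use a multilevel splitting in the manner of [6]. With $T^i=T\wedge\mathcal U_i$,

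$$v=I_{T^0}v+\sum_{i\ge0}(I_{T^{i+1}}-I_{T^i})v .$$

Expand the $i$th difference as $\sum_x\lambda_{i,x}(v)\varphi_{i,x}$. Here $\varphi_{i,x}$ are the hat functions of $T^{i+1}$, normalized in $H_0^1(\Omega)$.

Let $K\in T^i$ contain $x$. If $\mathcal N(K)\subset T$, then both interpolants reproduce $v(x)$, and we discard the term. Otherwise $\mathcal N(K)$ contains an element of generation $i$, and we attach $(i,x)$ to it. Each element of $\mathfrak F$ receives boundedly many pairs.

The components of $\nabla\varphi_{i,x}$ are atoms. The functional $\lambda_{i,x}$ vanishes on affine functions unless $K$ touches $\partial\Omega$. By Lemma 2.2, it has the form $(\mathfrak a_{i,x},\nabla v)$. The term $I_{T^0}v$ is treated in the same way, with balls that contain $\Omega$. The map $F\mapsto\sum(\mathfrak a_{i,x},F)\nabla\varphi_{i,x}$ is the required projection, and Lemma 2.1(a) bounds it. $\square$

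## 3. Optimal control problem

Let $\mathcal S:L^2(\Omega)^d\to L^2(\Omega)^d$ map the right-hand side of (1.2) to the velocity, and let $\Pi$ be the pointwise projection onto $[\mathbf a,\mathbf b]$. The unique solution of (1.1)–(1.2) is characterized by [1, section 3]

$$\bar y=\mathcal S(f+\bar u),\qquad\bar w=\mathcal S^*(\bar y-y_\Omega),\qquad\bar u=\Pi(-\bar w/\vartheta).$$

Let $\bar p$ and $\bar q$ be the state and adjoint pressures, with the signs used in [1]. We move all lower-order terms to the right-hand side by setting

$$\begin{aligned}U^{\rm st}&=(\bar y,\bar p),& g^{\rm st}&=f+\bar u-(\mathbf c\cdot\nabla)\bar y-\kappa\bar y,\\ U^{\rm ad}&=(\bar w,-\bar q),& g^{\rm ad}&=\bar y-y_\Omega+(\mathbf c\cdot\nabla)\bar w-\kappa\bar w .\end{aligned} \tag{3.1}$$

For $\varsigma\in\{{\rm st},{\rm ad}\}$ we then have $\mathcal B(U^\varsigma,W)=(g^\varsigma,v)$ for all $W=(v,q)\in X$, where $\mathcal B$ is the Stokes form

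$$\mathcal B((y,p),(v,q))=\varepsilon(\nabla y,\nabla v)-(p,\nabla\cdot v)+(\nabla\cdot y,q).$$

The *best total error* on $T$ is defined by

$$\sigma(T)^2=\sum_\varsigma\Big(\min_{W\in X(T)}\|U^\varsigma-W\|^2+\|h_T(g^\varsigma-P_Tg^\varsigma)\|^2\Big)+\|\bar u-P_T\bar u\|^2 .$$

It does not increase under refinement, and it tends to zero under uniform refinement.

## 4. Finite element discretization

The scheme of [1, section 6] seeks $U_T^{\rm st}=(y_T,p_T)$ and $U_T^{\rm ad}=(w_T,-q_T)$ in $X(T)$, together with $u_T=\Pi(-P_Tw_T/\vartheta)$, such that

$$\mathcal B_T^\varsigma(U_T^\varsigma,W)=(g_T^\varsigma,v)\pm\sum_{K\in T}\tau_K^\varsigma\,(g_T^\varsigma,(\mathbf c\cdot\nabla)v)_K\qquad\forall\,W=(v,q)\in X(T). \tag{4.1}$$

The sign is $+$ for the state and $-$ for the adjoint. The loads $g_T^\varsigma$ are given by (3.1) with $y_T,w_T,u_T$ in place of $\bar y,\bar w,\bar u$. The form $\mathcal B_T^\varsigma$ is $\mathcal B$ plus the pressure stabilization

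$$\mathcal H_T^\varsigma(p,q)=\sum_{\gamma}\tau_\gamma^\varsigma\operatorname{diam}(\gamma)\,([p],[q])_\gamma ,$$

summed over interior faces. The parameters may differ between the two equations and between meshes, subject to

$$0\le\tau_K^\varsigma\lesssim h_K^2,\qquad\tau_\gamma^\varsigma\simeq1. \tag{4.2}$$

The form $\mathcal B_T^\varsigma$ is bounded and inf–sup stable on $X(T)$, uniformly in $T$ [20].

As in [1], we assume that (4.1) has at least one solution. This holds whenever $\kappa\tau_K^\varsigma\le4$: the two linear problems are then uniquely solvable, and Brouwer's theorem applies to the control.

Given a solution, put $\tilde u_T=\Pi(-w_T/\vartheta)$ and

$$\eta_K=\|\tilde u_T-u_T\|_K,\qquad\zeta_K^2=\eta_K^2+\sum_\varsigma\big(h_K^2\|g_T^\varsigma\|_K^2+J_K(U_T^\varsigma)^2\big).$$

Its error is $E_T=\sum_\varsigma\|U^\varsigma-U_T^\varsigma\|+\|\bar u-u_T\|$. For $A\subset T$, let $A^+$ be $A$ enlarged by a fixed number of layers of elements.

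**Assumption 1.** The indicators $\Upsilon_K$ satisfy $\Upsilon_K\lesssim\zeta(\{K\}^+)$ and $\zeta_K\lesssim\Upsilon(\{K\}^+)$.

Both estimators of [1] have this property; see section 6. We write $\Upsilon_T=\Upsilon(T)$, and abbreviate the subscript $T_\ell$ to $\ell$.

**Algorithm.** For $\ell=0,1,2,\dots$:

1. Compute any solution of (4.1) on $T_\ell$, and its indicators.
2. Mark $M_\ell=\{K\in T_\ell:\ \Upsilon_K^2\ge\Upsilon_\ell^2/\#T_\ell\}$.
3. Define $T_{\ell+1}$ as in (M3).

The first two steps are those of [1, section 7], where the refinement rule is not specified.

**Theorem 4.1 (instance optimality).** *Under (4.2) and Assumption 1, there is a constant $C\lesssim1$ such that:*

(i) *$\sigma(T_\ell)\le C\sigma(T_*)$ for all $\ell$ and all $T_*\in\mathbb T$ with $C\,\#T_*\le\#T_\ell$;*

(ii) *$E_\ell+\Upsilon_\ell\le C\sigma(T_\ell)$ for all $\ell$ outside a set of at most $C$ indices.*

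Before proving the theorem, we compare it with the literature. Optimal rates for bulk marking go back to [2, 28] and are axiomatized in [5]. Feischl [13] extended them to Galerkin methods for a fixed inf–sup stable form; see also [15]. Erath and Praetorius [11] treated a scalar streamline-diffusion method. For the Poisson problem, optimal rates have recently been proved for every bulk parameter below one [10] and for maximum marking [23].

For control-constrained problems, the closest results are those of Gong and Yan [17] for elliptic equations, and of Shaikh and Dond [27] for the planar Stokes equations with Crouzeix–Raviart elements. Both give optimal rates for bulk marking and unstabilized schemes. For marking by equidistribution, plain convergence is covered by [25] and, for control problems, by [21].

Instance optimality was proved by Diening, Kreuzer and Stevenson [9] for the planar Poisson problem with a modified maximum strategy. Kreuzer and Schedensack [22] extended it to planar Crouzeix–Raviart methods, including the Stokes problem. These proofs rest on a monotone energy, which is not available for (4.1).

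## 5. Optimality analysis

We omit the superscript $\varsigma$ in statements that hold for both equations. Their contributions are summed wherever an estimate involves both. We write

$$\Upsilon_T^H=\Upsilon(\{K\in T:\ h_K>H\})$$

for the part of the estimator carried by large elements.

### 5.1. Error bounds

Let $L_T=\|\bar y-y_T\|+\|\bar w-w_T\|+\|\bar u-u_T\|$. Since $\mathbf c$ is solenoidal,

$$\|g-g_T\|\lesssim E_T,\qquad\|g-g_T\|_{H^{-1}(\Omega)}\lesssim L_T. \tag{5.1}$$

Define the residual $\rho_T(W)=(g_T,v)-\mathcal B(U_T,W)$. Write $U_T=(z,\pi)$, and note that $\nabla\cdot z$ is piecewise constant. Equation (4.1) and integration by parts give, for all $W\in X$,

$$\begin{aligned}\rho_T(W)={}&(g_T,v-I_Tv)\mp\sum_K\tau_K(g_T,(\mathbf c\cdot\nabla)I_Tv)_K\\&-\sum_\gamma([\varepsilon\partial_nz-\pi n],v-I_Tv)_\gamma+\mathcal H_T(\pi,P_Tq).\end{aligned} \tag{5.2}$$

In particular, $\|\rho_T\|_{X'}\lesssim\Upsilon_T$.

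The following quantities depend only on the mesh and the exact solution:

$$s_K=\inf_\xi\|G(U)-\xi\|_{\omega_K}+\|g\|_{L^{r_0}(K)} .$$

By (2.1) and an inverse estimate,

$$\|G(U-I_TU)\|_K+J_K(I_TU)\lesssim s(\mathcal N(K)). \tag{5.3}$$

For any $W=(v,q)\in X(T)$, the usual bubble functions bound $\|h_Tg\|$ and the scaled jumps of $\varepsilon\partial_nv-qn$ by $\|U-W\|+\|h_T(g-P_Tg)\|$. We also have

$$[\nabla v]=[\partial_nv]\otimes n,\qquad[\partial_nv]\cdot n=[\nabla\cdot v],\qquad\|\nabla\cdot v\|\lesssim\|U-W\|. \tag{5.4}$$

The same bound therefore holds for $\|J(W)\|_{\ell^2}$. The oscillation of $G(W)$ on a patch is controlled by its jumps there. Taking for $W$ the best approximation, we find

$$\|h_Tg\|+\|s\|_{\ell^2}\lesssim\sigma(T). \tag{5.5}$$

Finally, let $e^{\rm st}=\mathcal S(f+u_T)-y_T$ and $e^{\rm ad}=\mathcal S^*(y_T-y_\Omega)-w_T$. These are the velocities of the Oseen problem and of its adjoint with right-hand sides $\rho_T^{\rm st}$ and $\rho_T^{\rm ad}$. Put

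$$R_T=\|e^{\rm st}\|+\|e^{\rm ad}\|,\qquad\hat u_T=\Pi(-P_T\bar w/\vartheta).$$

**Lemma 5.1 (control variable).** *If $z$ is affine on $K\in T$, then*

$$\|\Pi z-\Pi P_Tz\|_K\lesssim\|\Pi z-P_T\Pi z\|_K. \tag{5.6}$$

*Moreover,*

$$L_T\lesssim R_T+\min\{\eta(T),\|\bar u-\hat u_T\|\},\qquad\|\bar u-\hat u_T\|\lesssim\min\{\sigma(T),\|\nabla\bar w\|\}. \tag{5.7}$$

*Proof.* We argue componentwise for (5.6). The sets $\{z\ge P_Tz\}$ and $\{z\le P_Tz\}$ both have measure $\gtrsim|K|$. For any constant $\xi$, we have $|\Pi z-\xi|\ge|\Pi P_Tz-\xi|$ on one of them. Hence $\|\Pi P_Tz-\xi\|_K\lesssim\|\Pi z-\xi\|_K$, and (5.6) follows.

Next, $w_T-\bar w=\mathcal S^*\mathcal S(u_T-\bar u)-e$ with $e=\mathcal S^*e^{\rm st}+e^{\rm ad}$. As in the proof of [1, Theorem 5.1], monotonicity of the projection gives

$$\vartheta\|\bar u-\tilde u_T\|^2\le(w_T-\bar w,\bar u-\tilde u_T)\le(\mathcal S^*\mathcal S(u_T-\tilde u_T)-e,\ \bar u-\tilde u_T).$$

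Both $u_T$ and $\hat u_T$ are projections onto the set of admissible piecewise constants, so likewise

$$\vartheta\|\hat u_T-u_T\|^2\le(w_T-\bar w,\hat u_T-u_T)\le(\mathcal S^*\mathcal S(\hat u_T-\bar u)-e,\ \hat u_T-u_T).$$

These two inequalities bound $\|\bar u-u_T\|$, and hence $L_T$, as claimed.

The bound $\|\bar u-\hat u_T\|\lesssim\|\nabla\bar w\|$ holds because $\Pi$ is Lipschitz. For the other bound, let $z$ be the best piecewise affine approximation of $-\bar w/\vartheta$ in $H_0^1(\Omega)^d$. By (5.6),
$$\|\bar u-\hat u_T\|\lesssim\|z+\bar w/\vartheta\|+\|\bar u-P_T\bar u\|\lesssim\sigma(T).\qquad\square$$

We have $R_T\lesssim\|\rho_T\|_{X'}$ and $\|U-U_T\|\lesssim\|\rho_T\|_{X'}+L_T$. Together with (5.1), (5.5), (5.7) and the bound on jumps above, this recovers reliability and efficiency in the form

$$E_T+\sigma(T)\lesssim\Upsilon_T\lesssim E_T+\sigma(T). \tag{5.8}$$

We next bound the error without using the data oscillation. Lower-order terms are absorbed as in Schatz's argument [26], except that large elements are kept in a remainder.

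**Lemma 5.2 (duality).** *For every $\delta>0$ there are $H_\delta,C_\delta>0$ such that*
$$R_T\le\delta\,(E_T+\|s\|_{\ell^2})+C_\delta\Upsilon_T^{H_\delta}.$$

*Proof.* By duality, $\|e^\varsigma\|=\sup\rho_T^\varsigma(W)$, where $W$ ranges over solutions of the dual Oseen problem with data in the unit ball of $L^2(\Omega)^d$. These solutions form a relatively compact subset of $X$. Given $\delta'>0$, we can thus write $W=W_0+W_1$ with $\|W_0\|\le\delta'$, where $W_1$ belongs to a fixed finite set of smooth pairs with compactly supported velocities.

By (5.1), $|\rho_T(W_0)|\lesssim\delta'E_T$. For $W_1=(v,q)$ we have $|v-I_Tv|\le C_{\delta'}h_K^2$, $|\nabla I_Tv|\le C_{\delta'}$ and $|[P_Tq]|\le C_{\delta'}h_K$ on $K$. Hence (5.2) and (2.2) give

$$|\rho_T(W_1)|\lesssim C_{\delta'}\sum_K|K|^{1/2}h_Kx_K,\qquad x_K=J_K(U_T)+\|g_T\|_{L^{r_0}(K)} .$$

Now $x_K\lesssim\zeta_K$, and $\|x\|_{\ell^2}\lesssim E_T+\|s\|_{\ell^2}$ by (5.1) and (5.3). Splitting the sum at $h_K=H$ yields

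$$|\rho_T(W_1)|\lesssim C_{\delta'}\big(H(E_T+\|s\|_{\ell^2})+\Upsilon_T^{cH}\big),$$

where $c>0$ accounts for the layers in Assumption 1. Choose first $\delta'$ and then $H$. $\square$

The discrete error $Z=U_T-I_TU$ satisfies

$$\mathcal B_T(Z,W)=(F_1+F_2,G(W))+(g_T-g,v)\qquad\forall\,W\in X(T). \tag{5.9}$$

Here $F_1$ and $F_2$ are piecewise constant fields. The first represents $\mathcal B(U-I_TU,W)$ minus the pressure stabilization of $I_TU$. The second represents the last term of (4.1). By (5.3), (4.2) and (2.2),

$$\|F_1\|_K\lesssim s(\mathcal N(K)),\qquad\|F_2\|_K\lesssim h_K\|g_T\|_{L^{r_0}(K)}. \tag{5.10}$$

**Proposition 5.3 (a priori bound).** *There is $H_1>0$ such that every solution of (4.1) satisfies*

$$E_T\lesssim\|s\|_{\ell^2}+\|\bar u-\hat u_T\|+\Upsilon_T^{H_1},\qquad\Upsilon_T\lesssim\sigma(T)+\Upsilon_T^{H_1}. \tag{5.11}$$

*Proof.* Splitting at $h_K=H$ gives $\|F_2\|\lesssim H(E_T+\|s\|_{\ell^2})+\Upsilon_T^{cH}$. The stability of $\mathcal B_T$ and (5.1), (5.3), (5.9) then give, for $H\le1$,
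$$E_T\lesssim\|s\|_{\ell^2}+L_T+HE_T+\Upsilon_T^{cH}.$$
Insert (5.7) and Lemma 5.2, and fix $\delta$ and $H$ small enough to absorb $E_T$. The second bound follows from the first and (5.5), (5.7), (5.8). $\square$

### 5.2. Distribution of the indicators

Counting large coefficients through an $\ell^r$ bound with $r<2$ is an idea from adaptive wavelet methods [7]. We obtain such a bound by perturbing the exponent $2$, as Gröger [19] did for $W^{1,p}$ estimates.

**Proposition 5.4 ($\ell^r$ stability).** *There is $r\in[3/2,2)$, independent of $T$, with the following property. If $Z\in X(T)$ satisfies $\mathcal B_T(Z,W)=(F,G(W))$ for all $W\in X(T)$, then $\|J(Z)\|_{\ell^r}\lesssim\|F\|_{(r)}$.*

*Proof.* We work in the space of piecewise constant fields on $T$, with Haar coordinates. There $\mathcal B_T(Z,W)=(AG(Z),G(W))$, where $A$ is a constant matrix acting pointwise plus a sum of bounded multiples of $\mathfrak a\otimes\mathfrak a$ over jump atoms. Define

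$$\mathcal M=\mathcal Q^*A\mathcal Q+(1-\mathcal Q)^*(1-\mathcal Q).$$

By Lemmas 2.1 and 2.3, both $\mathcal M$ and $\mathcal M^*$ are uniformly bounded in $\|\cdot\|_{(3/2)}$ and in $L^2$. The form of $\mathcal M$ is block diagonal with respect to the range and kernel of $\mathcal Q$. Its blocks are $\mathcal B_T$ and the $L^2$ inner product, so $\mathcal M^{-1}$ is uniformly bounded in $L^2$.

For a small fixed $\lambda>0$, the operator $1-\lambda\mathcal M^*\mathcal M$ therefore has $L^2$ norm at most some fixed number below one. It is also uniformly bounded in $\|\cdot\|_{(3/2)}$. By the Riesz–Thorin theorem, it is a uniform strict contraction in $\|\cdot\|_{(r)}$ for some fixed $r<2$. The Neumann series then bounds $\mathcal M^{-1}=(\mathcal M^*\mathcal M)^{-1}\mathcal M^*$ in that norm.

Since $G(Z)=\mathcal M^{-1}\mathcal Q^*P_TF$, the claim follows from (2.3). $\square$

Fix this $r$, and put $\theta=d(1/r-1/2)\in(0,1)$ and $\alpha=r\theta\in(0,1)$. For a comparison mesh $T_*\in\mathbb T$, write

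$$N_*=\#T_*,\qquad\sigma_*=\sigma(T_*),\qquad A_*=N_*^{1/d}\sigma_* .$$

**Lemma 5.5 (sparsity).** *We have $\|U\|\lesssim A_*$. On every $T\in\mathbb T$, we have $s\le s'+s''$ with $\|s'\|_{\ell^{r_0}}\lesssim A_*$ and $\|s''\|_{\ell^2}\lesssim\sigma_*$.*

*Proof.* Let $\tilde G$ be the continuous piecewise affine Clément interpolant of $G(U)$ on $T_*$, with no boundary condition. By (5.5),
$$\|G(U)-\tilde G\|+\|h_{T_*}\nabla\tilde G\|+\|h_{T_*}g\|\lesssim\sigma_* .$$
The first inequality of (2.2) and Hölder's inequality for a sum of $N_*$ terms give
$$\|\nabla\tilde G\|_{L^{r_0}(\Omega)}+\|g\|_{L^{r_0}(\Omega)}\lesssim A_* .$$
By the last inequality of (2.2), we may take
$$s_K'=C\|\nabla\tilde G\|_{L^{r_0}(\omega_K)}+\|g\|_{L^{r_0}(K)},\qquad s_K''=\|G(U)-\tilde G\|_{\omega_K}.$$
The same argument on $\Omega$ bounds $\|U\|$, because $G(U)$ has mean zero. $\square$

**Proposition 5.6 (truncated indicators).** *Suppose that $h_{T_*}\lesssim N_*^{-1/d}$. There is a set $\mathcal K_*\subset\mathfrak F$ with $\#\mathcal K_*\lesssim N_*$ and the following property. For every $T\in\mathbb T$ with $\#T\ge N_*$ and every solution of (4.1), with $t=\Upsilon_T^2/\#T$,*

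$$\sum_{K\in T\setminus\mathcal K_*}\min\{\Upsilon_K^2,t\}\lesssim\sigma_*^2+\sigma_*^\alpha\Upsilon_T^{2-\alpha}+t+(\Upsilon_T^{H_1})^2. \tag{5.12}$$

*Proof.* We proceed in three steps.

*Step 1.* There are fewer than $N_*$ strict ancestors of elements of $T_*$. Let $\mathcal K_*$ consist of the simplices $K$ for which, in some mesh, $\{K\}^+$ contains such an ancestor. By (M1), $\#\mathcal K_*\lesssim N_*$.

On $D=(T\setminus\mathcal K_*)^+$ we have $h_T\le h_{T_*}$. Proposition 5.3, Lemma 5.5 and (5.7) give

$$E_T\lesssim A_*+\Upsilon_T^{H_1}. \tag{5.13}$$

Since $\eta_K\lesssim h_K\|\nabla w_T\|_K$, it follows that

$$\eta(D)+\Big(\sum_{K\in D}h_K^2\|g_T\|_K^2\Big)^{1/2}\lesssim\|h_{T_*}g\|+N_*^{-1/d}(\|\nabla\bar w\|+E_T)\lesssim\sigma_*+\Upsilon_T^{H_1}.$$

*Step 2.* We now bound the jumps. Put $s^\sharp=\min\{s,s'\}$, so that $s\le s^\sharp+s''$. Interpolation between $\ell^{r_0}$ and $\ell^2$, with (5.5) and (5.8), gives
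$$\|s^\sharp\|_{\ell^r}\lesssim A_*^\theta\Upsilon_T^{1-\theta}.$$
By (5.10),

$$\|F_1+F_2\|_K\lesssim s''(\mathcal N(K))+\Big(s^\sharp(\mathcal N(K))+\|g_T-g\|_{L^{r_0}(K)}\Big).$$

On each element, split $F_1+F_2$ in proportion to these two terms. The first part has $L^2$ norm $\lesssim\sigma_*$. By Lemma 2.1(b) and (5.1), the second part has $(r)$ norm $\lesssim A_*^\theta\Upsilon_T^{1-\theta}+E_T$.

Solving a divergence equation on a ball that contains $\Omega$, we can write $(g_T-g,v)=(F_3,\nabla v)$ with $\|F_3\|_{H^1(\Omega)}\lesssim E_T$. Then $\|F_3\|_{(r)}\lesssim E_T$ by Lemma 2.1(b).

Split $Z$ in (5.9) accordingly. Apply inf–sup stability to the first part and Proposition 5.4 to the rest, and add $J(I_TU)$ by means of (5.3). This bounds $J(U_T)$ by the sum of a sequence with $\ell^2$ norm $\lesssim\sigma_*$ and a sequence with $\ell^r$ norm $\lesssim A_*^\theta\Upsilon_T^{1-\theta}+E_T$. By (5.8) and (5.13),
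$$E_T\lesssim\min\{A_*,\Upsilon_T\}+\Upsilon_T^{H_1}\le A_*^\theta\Upsilon_T^{1-\theta}+\Upsilon_T^{H_1}.$$

*Step 3.* By Assumption 1 and the previous steps, $\Upsilon_K\le x_K+x'_K$ on $T\setminus\mathcal K_*$, where

$$\|x\|_{\ell^2}\lesssim\sigma_*+\Upsilon_T^{H_1},\qquad\|x'\|_{\ell^r}\lesssim A_*^\theta\Upsilon_T^{1-\theta}+\Upsilon_T^{H_1}.$$

The left-hand side of (5.12) is $\lesssim\|x\|_{\ell^2}^2+t^{1-r/2}\|x'\|_{\ell^r}^r$. Since $\alpha/d=1-r/2$,

$$t^{1-r/2}A_*^{\alpha}\Upsilon_T^{r-\alpha}=(N_*/\#T)^{1-r/2}\,\sigma_*^\alpha\Upsilon_T^{2-\alpha}.$$

Young's inequality gives $t^{1-r/2}(\Upsilon_T^{H_1})^r\le t+(\Upsilon_T^{H_1})^2$, and (5.12) follows. $\square$

### 5.3. Error reduction

The next lemma compensates for the missing mesh-size weight in the control indicator.

**Lemma 5.7 (reverse Poincaré inequality).** *There is $H_0>0$ such that*
$$\sum_{K\in T,\ h_K\le H_0}h_K^2\|\nabla\tilde u_T\|_K^2\lesssim\Upsilon_T^2 .$$

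*Proof.* The Stokes solution operator is bounded from $W^{-1,d}(\Omega)^d$ to $W_0^{1,d}(\Omega)^d$. For $d=3$ this is the theorem of Brown and Shen [4]; see also [24]. Since $L^2$ embeds compactly in $W^{-1,d}$, we have $\|\nabla\bar w\|_{L^d(K)}\to0$ as $h_K\to0$, uniformly for bounded data.

Let $z$ and $\bar z$ be corresponding components of $-w_T/\vartheta$ and $-\bar w/\vartheta$, with control bounds $a<b$. Let $\mu>0$ be the least distance between distinct points of $\{a,b,0\}$. Fix $K$ with $h_K\le H_0$, and let $\Gamma$ be the value of $|\nabla z|$ on $K$. We claim that

$$h_K\|\nabla\Pi z\|_K\lesssim\eta(\mathcal N(K))+h_KY_K,\qquad Y_K=J(U_T^{\rm ad})(\mathcal N(K))+\|\nabla(\bar z-z)\|_K .$$

Summing the squares and using (5.8) then proves the lemma.

The claim is clear if $\|\nabla z\|_K\le C_1Y_K$. Otherwise, for a large fixed $C_1$, the gradient of $z$ on $\omega_K$ differs from its value on $K$ by at most $\Gamma/2$. In addition, $\|\nabla z\|_K\le2\|\nabla\bar z\|_K$, so that $h_K\Gamma\le2\|\nabla\bar z\|_{L^d(K)}$. For small $H_0$, the function $z$ therefore varies by less than $\mu$ on $\omega_K$.

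If neither $a$ nor $b$ is interior to the interval $z(K)$, then $\Pi z$ is affine on $K$, and an inverse estimate gives the claim.

Suppose that $a$ is interior to $z(K)$; the case of $b$ is symmetric. Then $z<b$ on $\omega_K$. At a vertex $x$ where $z|_K$ is maximal, we have $a<z(x)<a+\mu$. The definition of $\mu$ forces $z(x)\ne0$, so $x$ is an interior vertex. Moving from $x$ in the direction of $\nabla z|_K$, we find a ball in $\omega_K$ of radius $\gtrsim h_K$ on which $a<z<b$.

A fixed fraction of this ball lies in one element $K'\in\mathcal N(K)$. On that portion, $\Pi z$ is affine with slope at least $\Gamma/2$. Hence $\eta_{K'}\gtrsim h_K^{1+d/2}\Gamma\ge h_K\|\nabla\Pi z\|_K$. $\square$

**Proposition 5.8 (reduction by averaging).** *There are $\delta_0>0$, $H\in(0,H_1]$ and $m\in\mathbb N$ with the following property. Suppose that in each of the steps $j=\ell,\dots,\ell+m-1$ no element with $h_K>H$ is bisected, and that*

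$$\Upsilon(T_j\setminus M_j)\le\delta_0\Upsilon_j. \tag{5.14}$$

*Then $\sigma(T_{\ell+m})\le\frac12\sigma(T_\ell)$.*

*Proof.* We proceed in four steps. Let $\delta>0$; the hidden constants below do not depend on it. Choose $H\le\min\{\delta,H_\delta,H_1\}$ and $\delta_0\le\min\{\delta,\delta/C_\delta\}$, both sufficiently small. Write $\sigma=\sigma(T_\ell)$.

*Step 1.* Elements with $h_K>H$ are unmarked, so $\Upsilon_j^H\le\delta_0\Upsilon_j$. Proposition 5.3, Lemma 5.2 and Assumption 1 give

$$\Upsilon_j\lesssim\sigma,\qquad R_j\lesssim\delta\sigma,\qquad\zeta(T_j\setminus M_j^+)\lesssim\delta\sigma. \tag{5.15}$$

A simplex is marked at most once. By (M1), each $K\in\mathfrak F$ thus belongs to $M_j^+$ for boundedly many $j$. If $\ell\le i\le j$, the element of $T_i$ that contains a given $K\in M_j^+$ has size $\lesssim H$, because it either equals $K$ or has been bisected. Summing a geometric series over generations, we obtain for every $\phi\in L^2(\Omega)$ and small $H$

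$$\sum_{j=i}^{\ell+m-1}\sum_{K\in M_j^+}h_K^2\|\phi\|_K^2\lesssim\sum_{K\in T_i,\ h_K\le H_0}h_K^2\|\phi\|_K^2. \tag{5.16}$$

*Step 2.* The functions $w_j-\bar w$ lie in a ball of $H_0^1(\Omega)^d$ of radius $\lesssim\sigma$. By Rellich's theorem and scaling, this ball is covered by a number, depending only on $\delta$, of $L^2$ balls of diameter $\delta\sigma$. For $m$ large, there is therefore a set $\mathcal I$ of at least $\delta^{-2}$ of the steps such that $\|w_j-w_i\|\le\delta\sigma$ for all $i,j\in\mathcal I$. Let $i=\min\mathcal I$, and let $\langle\cdot\rangle$ denote the average over $j\in\mathcal I$.

For $K\in M_j^+$, (5.6) and the Poincaré inequality give

$$\eta_K\lesssim h_K\|\nabla\tilde u_i\|_K+\|w_j-w_i\|_K,\qquad h_K\|g_j\|_K\lesssim h_K\|g\|_K+H\|g-g_j\|_K .$$

Apply (5.16) to $\nabla\tilde u_i$ and to $g$, and use Lemma 5.7 and (5.5). The elements outside $M_j^+$ are covered by (5.15). We obtain

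$$\big\langle\eta(T_j)+\|h_{T_j}g_j\|\big\rangle\lesssim\big((\#\mathcal I)^{-1/2}+\delta\big)\sigma\lesssim\delta\sigma. \tag{5.17}$$

By (5.7) and (5.15), also $\langle L_j\rangle\lesssim\delta\sigma$.

*Step 3.* We claim that $\|\langle\rho_j\rangle\|_{X'}\lesssim\delta\sigma$. The first line of (5.2) is $\lesssim\|h_{T_j}g_j\|\,\|W\|$, so (5.17) bounds its average.

For the second line, assign each interior face $\gamma$ to an adjacent element $K$. Lemma 2.2 applies to $v\mapsto h_K^{-d/2}\int_\gamma(v-I_{T_j}v)$, and the stabilization term is a combination of jump atoms. The second line is therefore a sum of terms $c\,(\mathfrak a,G(W))$, with boundedly many atoms $\mathfrak a$ attached to each $K\in T_j$ and with $|c|\lesssim J_K(U_j)$.

By Lemma 2.1(a) with exponent $2$ and (5.15), the terms with $K\notin M_j^+$ contribute $\lesssim\delta\sigma\|W\|$ for each $j$. By Step 1, the atoms with $K\in M_j^+$, taken over *all* $j\in\mathcal I$, form one admissible family. Their contribution to the average is thus

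$$\lesssim(\#\mathcal I)^{-1}\Big(\sum_{j\in\mathcal I}\Upsilon_j^2\Big)^{1/2}\|W\|\lesssim\delta\sigma\|W\| .$$

*Step 4.* The averages $\langle U_j\rangle$ and $\langle u_j\rangle$ are discrete functions on $T_{\ell+m}$, and

$$\mathcal B(U-\langle U_j\rangle,W)=\langle\rho_j\rangle(W)+(g-\langle g_j\rangle,v)\qquad\forall\,W\in X .$$

Steps 2 and 3, (5.1) and the continuous inf–sup condition give
$$\|U-\langle U_j\rangle\|+\|\bar u-\langle u_j\rangle\|\lesssim\delta\sigma .$$
The loads are affine in these variables, so $\|g-\langle g_j\rangle\|\lesssim\delta\sigma$. With (5.17), this gives $\|h_{T_{\ell+m}}g\|\lesssim\delta\sigma$. Hence $\sigma(T_{\ell+m})\lesssim\delta\sigma$, and it remains to fix $\delta$ small. $\square$

### 5.4. Proof of Theorem 4.1

Let $\delta_0,H,m$ be as in Proposition 5.8. Write $N_\ell=\#T_\ell$, $\sigma_\ell=\sigma(T_\ell)$ and $t_\ell=\Upsilon_\ell^2/N_\ell$. We proceed in four steps.

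*Step 1.* Call step $\ell$ *regular* if it bisects no element with $h_K>H$. The number $n_H$ of such simplices in $\mathfrak F$ is finite, so at most $n_H$ steps are irregular. In a regular step these elements are unmarked, and hence

$$(\Upsilon_\ell^{H_1})^2\le(\Upsilon_\ell^H)^2\le n_Ht_\ell. \tag{5.18}$$

By (5.11), $\Upsilon_\ell\lesssim\sigma_\ell$ in every regular step for which $N_\ell$ exceeds a fixed number. Since $M_\ell\ne\emptyset$, the numbers $N_\ell$ increase strictly. Together with (5.8), this proves (ii).

*Step 2.* Let $T_*\in\mathbb T$. Overlay it with the finest $\mathcal U_i$ that has at most $\#T_*$ elements. This at most doubles its cardinality and does not increase $\sigma$, so we may assume that $h_{T_*}\lesssim N_*^{-1/d}$.

Lemma 5.5 and (5.5) give $\sigma_0\lesssim A_*+\|g\|$ and $\|h_{T_*}g\|\lesssim\sigma_*$. No element of $T_*$ has generation greater than $N_*$, and so

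$$\sigma_0\lesssim2^{N_*}\sigma_*. \tag{5.19}$$

We shall show that, for a large fixed $\Lambda$,
$$\sigma_L>\Lambda\sigma_*\quad\Longrightarrow\quad N_L\lesssim N_* .$$
This is (i). Assume $\sigma_L>\Lambda\sigma_*$, so that $\sigma_*>0$ by (5.19). We may also assume $N_L>\Lambda N_*$. Let $\ell_0$ be the first index with $N_{\ell_0}>\Lambda N_*$. Then $n_{\ell_0}\le2\Lambda N_*$.

*Step 3.* Let $\ell\in[\ell_0,L)$ be regular. Since $\Lambda\sigma_*<\sigma_\ell\lesssim\Upsilon_\ell$, Proposition 5.6 and (5.18) give

$$\sum_{K\in T_\ell\setminus\mathcal K_*}\min\{\Upsilon_K^2,t_\ell\}\lesssim(\sigma_*/\sigma_\ell)^\alpha\Upsilon_\ell^2+t_\ell .$$

In this sum a marked element contributes $t_\ell$, and an unmarked one contributes $\Upsilon_K^2$. The unmarked elements of $\mathcal K_*$ carry at most $t_\ell\,\#\mathcal K_*$. Consequently,

$$\Upsilon(T_\ell\setminus M_\ell)^2\lesssim(\Lambda^{-\alpha}+\Lambda^{-1})\,\Upsilon_\ell^2, \tag{5.20}$$

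$$\#M_\ell\le\#(M_\ell\cap\mathcal K_*)+C(\sigma_*/\sigma_\ell)^\alpha n_\ell+C. \tag{5.21}$$

The constants here do not depend on $\Lambda$. Fix $\Lambda$ so that (5.20) implies (5.14).

*Step 4.* Any $m'=(n_H+1)m$ consecutive steps contain $m$ consecutive regular ones. By Proposition 5.8, $\sigma_{\ell+m'}\le\sigma_\ell/2$ for $\ell_0\le\ell\le L-m'$. Since $\sigma_L>\sigma_*$, this and (5.19) yield

$$\sum_{\ell=\ell_0}^{L-1}(\sigma_*/\sigma_\ell)^\alpha\lesssim1,\qquad L-\ell_0\lesssim N_* .$$

Also $\sum_\ell\#(M_\ell\cap\mathcal K_*)\le\#\mathcal K_*\lesssim N_*$, because no simplex is marked twice.

Now $n_{\ell+1}=n_\ell+\#M_\ell$. We use (5.21) in regular steps, and $\#M_\ell\lesssim n_\ell$ in the at most $n_H$ others. This gives
$$n_{\ell+1}\le(1+a_\ell)n_\ell+b_\ell,\qquad\sum_{\ell=\ell_0}^{L-1}a_\ell\lesssim1,\qquad\sum_{\ell=\ell_0}^{L-1}b_\ell\lesssim N_* .$$
The discrete Gronwall inequality gives $n_L\lesssim N_*$, and (M3) gives $N_L\lesssim N_*$. $\square$

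## 6. Particular estimators

### 6.1. Verification of Assumption 1

The residual indicator of [1, section 6.2] consists of $\eta_K$, the element residuals and their oscillations, the jumps of the normal stresses, and the divergences of $y_T$ and $w_T$. The element residual and its oscillation are orthogonal and add up to $g_T^\varsigma$.

Testing (4.1) with the pressure $1_K-|K|/|\Omega|$ bounds the divergence on $K$ by $J_K(U_T^\varsigma)$. Conversely, the identities in (5.4) bound $J_K(U_T^\varsigma)$ by the stress jumps on $\partial K$ and the divergences on $\mathcal N(K)$. So Assumption 1 holds.

The fully computable indicator of [1, section 6.1] replaces the element residuals and stress jumps by the norms of equilibrated polynomial stresses. It is bounded there by the residual indicators on a patch. For the converse, the divergence of the equilibrated stress is minus the element residual, and the normal traces from the two sides of a face add up to the stress jump. Inverse estimates then give the reverse bound, and Assumption 1 holds again.

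### 6.2. Stopping criterion and rates

**Corollary 6.1 (certified termination).** *Under the hypotheses of Theorem 4.1, let ${\rm tol}>0$. There is a first index $\ell$ with $\Upsilon_\ell\le{\rm tol}$, and it satisfies*

$$\#T_\ell\lesssim\min\{\#T:\ T\in\mathbb T,\ \sigma(T)\le c\,{\rm tol}\}$$

*for a constant $c\gtrsim1$. If a lower bound for the inf–sup constant of $\Omega$ is known and the estimator of [1, section 6.1] is used, then the error in the norm of [1, Theorem 5.1] is at most ${\rm tol}$.*

*Proof.* Theorem 4.1 implies $\Upsilon_\ell\to0$, so the index exists. By (M3), $\#T_j$ grows by a bounded factor in a bounded number of steps. If $\ell\le C+1$, the bound follows at once.

Otherwise, Theorem 4.1(ii) provides $j<\ell$ with $\ell-j\le C+1$ and ${\rm tol}<\Upsilon_j\le C\sigma(T_j)$. If $\sigma(T)\le C^{-2}{\rm tol}$, then Theorem 4.1(i) forces $\#T_j<C\,\#T$. The last assertion is the guaranteed bound of [1]. $\square$

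**Corollary 6.2 (rates).** *Under the hypotheses of Theorem 4.1, suppose that $\bar y,\bar w\in W^{2,\mu}(\Omega)^d$ and $\bar p,\bar q\in W^{1,\mu}(\Omega)$ for some $\mu>2d/(d+2)$. For $d=2$ this holds on every polygon and for all $f,y_\Omega\in L^2(\Omega)^2$. Then*

$$E_\ell+\Upsilon_\ell=O\big((\#T_\ell)^{-1/d}\big)\qquad\text{as }\ell\to\infty .$$

*Unless $U^{\rm st}=U^{\rm ad}=0$, no sequence of meshes in $\mathbb T$ gives a better order for $\sigma$ or for the estimator.*

*Proof.* Under the stated regularity, there are bisection meshes with $O(N)$ elements on which $U^{\rm st}$ and $U^{\rm ad}$ are approximated with error $O(N^{-1/d})$ [3, 16]. After an overlay with a uniform mesh of $O(N)$ elements, the oscillation and the control error have the same order, since $g^\varsigma\in L^2(\Omega)^d$ and $\bar u\in H^1(\Omega)^d$. Theorem 4.1 gives the rate.

On a polygon, Stokes solutions with $L^2$ loads belong to $W^{2,\mu}\times W^{1,\mu}$ for $1<\mu<4/3$ [8, 18]. Finally, Lemma 5.5 gives $\sigma(T)\gtrsim(\#T)^{-1/d}\|U^\varsigma\|$, and $\Upsilon_T\gtrsim\sigma(T)$ by (5.8). $\square$

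For newest vertex bisection, this establishes the order observed in the four two-dimensional examples of [1].
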